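# A short proof of finite termination for global augmented Lagrangian methods with possible infeasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Martínez, and Prudente proved that two augmented Lagrangian algorithms for global optimization stop in finite time, either certifying infeasibility or delivering a point that is feasible and optimal within given tolerances. One algorithm uses subproblem tolerances that tend to zero, and the other chooses them adaptively. In the present note both theorems will be proved by one short argument. The assumptions are the original ones: continuous functions on a compact set, bounded multipliers, a global subproblem solver, auxiliary constraints that retain the global minimizers, and bounded constants in the infeasibility test. The termination argument involves no limit points and no division into cases. Failure of the optimality test bounds a residual from below, failure of the infeasibility test then bounds the penalty parameter from above, and the penalty update cannot respect both bounds forever. A weaker condition on the tolerances and a bound on the number of outer iterations will be obtained as by-products.

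**Key words:** deterministic global optimization, augmented Lagrangians, infeasibility, finite termination.

## 1 Introduction

A deterministic global optimization method is expected to end with a guarantee: either the point it returns is nearly feasible and nearly optimal, or the constraints cannot be satisfied. Birgin, Floudas, and Martínez [2] applied the Powell–Hestenes–Rockafellar augmented Lagrangian [8, 10, 11] to global optimization and analyzed limit points for feasible problems. Birgin, Martínez, and Prudente [5] added computable stopping tests and allowed infeasible problems. Their main result is finite termination with a correct diagnostic. It is stated for vanishing subproblem tolerances in [5, Theorem 2.6] and for adaptive tolerances in [5, Theorem 3.10].

The proof in [5] deduces termination from the asymptotic behavior of the iterates. It treats feasible and infeasible problems separately, extracts convergent subsequences, distinguishes bounded from unbounded penalty parameters, and classifies the inequality constraints according to their behavior near a limit point. The adaptive result is preceded by nine further theorems, four of which deal with a subproblem solver that runs forever.

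The asymptotic theory, presented in book form in [3], has since been shortened. Kanzow, Steck, and Wachsmuth [9, Theorem 4.2] and Birgin, De Marchi, and Mehlitz [1, Theorems 3.3 and 3.5] avoid the classification of constraints by writing the augmented Lagrangian in terms of the residual that governs the penalty update. Their theorems concern limit points, and their proofs retain the two cases for the penalty parameter. Dolgopolik [6] gives a general framework based on weak duality, again for methods without stopping criteria. Gonçalves, Melo, and Prudente [7] extend finite termination to a family of augmented Lagrangian functions.¹

The argument closest in structure to ours is the complexity analysis of Birgin and Martínez [4, Theorems 3.1 and 3.5]. For smooth problems and local stopping criteria, they use approximate stationarity in the subproblems to find a threshold for the penalty parameter, and then count the iterations below it. We borrow from [4] the idea of a threshold and the counting of Section 4. The residual identity in Lemma 2.2 is the one used in [1, 9], and Lemma 2.1 is the classical weak duality inequality, which also underlies the certificates of [5]. Everything we use will be proved here.

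Our contribution is the observation that the two tests of [5] force termination by themselves. Both can be estimated in terms of one number, the residual $R_k$ monitored by the penalty update. If the method never stopped, we would have, for large $k$,

$$
R_k>\delta>0\quad\Longrightarrow\quad \{\rho_k\}\text{ is bounded}\quad\Longrightarrow\quad R_k\to0 .
$$

This contradiction does not use the fact that the iterates approximately solve the subproblems, which is needed only to justify the final diagnostic. Hence we can dispense with the parts of the analysis that would remain even after shortening [5] by the technique of [1, 9]. These are the feasibility theorem for limit points, the separate treatment of infeasible problems, the two cases for the penalty parameter, and the proof that the adaptive tolerances tend to zero on feasible problems.

Section 2 contains the basic algorithm and its termination theorem. The adaptive algorithm is treated in Section 3, which completes the proof of the main result of [5]. Section 4 adds an iteration bound, and Section 5 contains final remarks.

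**Notation.** We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the Euclidean, sum, and maximum norms. Minima and maxima of vectors are taken componentwise, and $v_+=\max\{v,0\}$.

¹ Result numbers refer to the 2012 preprint of [5] and to the arXiv versions of [1, 4, 9]. The proofs in [3], in [7], and in the journal version of [5] were not examined for this comparison.

## 2 Algorithm

Let $\Omega\subset\mathbb R^n$ be compact and let $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$ be continuous. We study the possibly infeasible problem

$$
\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in\Omega. \tag{1}
$$

Iteration $k$ uses a penalty parameter $\rho_k>0$, multipliers $y^k=(\lambda^k,\mu^k)$ in a fixed bounded box $Y=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$, and an auxiliary set $P_k\subseteq\mathbb R^n$. Its augmented Lagrangian is

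$$
L_k(x)=f(x)+\frac{\rho_k}{2}\left[\Big\|h(x)+\frac{\lambda^k}{\rho_k}\Big\|^2+\Big\|\Big(g(x)+\frac{\mu^k}{\rho_k}\Big)_+\Big\|^2\right]. \tag{2}
$$

We call $x\in\Omega\cap P_k$ an *$\varepsilon$-minimizer of $L_k$* if $L_k(x)\le L_k(z)+\varepsilon$ for all $z\in\Omega\cap P_k$.

With $V_k(x)=\min\{-g(x),\mu^k/\rho_k\}$, the quantities monitored in [5] are

$$
\begin{aligned}
I(x)&=\|h(x)\|+\|g(x)_+\|, &\qquad R_k(x)&=\max\{\|h(x)\|_\infty,\|V_k(x)\|_\infty\},\\
W_k(x)&=I(x)+\|V_k(x)\|_1, & \Gamma_k(x)&=f(x)-L_k(x)+\frac{\|y^k\|^2}{2\rho_k}.
\end{aligned}
$$

When the argument is the iterate $x^k$, we write $R_k$, $W_k$, and $\Gamma_k$. The last of these is called $\gamma_k$ in [5]. We say that a pair $(x,\varepsilon)$ *passes the solution test* at iteration $k$ if

$$
I(x)\le\varepsilon_{\rm feas}\quad\text{and}\quad\Gamma_k(x)+\varepsilon\le\varepsilon_{\rm opt}, \tag{3}
$$

where $\varepsilon_{\rm feas},\varepsilon_{\rm opt}>0$ are chosen by the user.

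The following method is Algorithm 2.2 of [5]. As in that paper, Step 1 is carried out in finite time by a global solver.

**Algorithm 2.1**

The data are $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, and $y^1\in Y$. Start with $k=1$.

**Step 1.** *Subproblem.* If $\Omega\cap P_k$ is empty, stop with **Infeasibility**. Otherwise, obtain $\varepsilon_k\ge0$ and an $\varepsilon_k$-minimizer $x^k$ of $L_k$.

**Step 2.** *Infeasibility test.* Obtain an upper bound $c_k>0$ for $|f(x^k)-f(z)|$ over $z\in\Omega\cap P_k$. If $\Gamma_k+\varepsilon_k<-c_k$, stop with **Infeasibility**.

**Step 3.** *Solution test.* If $(x^k,\varepsilon_k)$ passes (3), return $x^k$ with **Solution found**.

**Step 4.** *Penalty parameter.* Put $\rho_{k+1}=\rho_k$ if $k=1$ or $R_k\le\tau R_{k-1}$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

**Step 5.** *Multipliers.* Choose any $y^{k+1}\in Y$, increase $k$ by one, and return to Step 1.

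Two assumptions will be in force throughout.

**Assumption H1.** Each $P_k$ contains all global minimizers of (1).

**Assumption H2.** There is a constant $C$ such that $c_k\le C$ for all $k$.

The first is part of Assumption A2 of [5]. The second is adopted in [5] immediately after its formula (6). It holds, for instance, if every $c_k$ equals one fixed upper bound for $\max_\Omega f-\min_\Omega f$.

We begin with the inequality that justifies the diagnostics.

**Lemma 2.1.** *If $z$ is a global minimizer of (1) and $x$ is an $\varepsilon$-minimizer of $L_k$, then*

$$
f(x)-f(z)\le\Gamma_k(x)+\varepsilon. \tag{4}
$$

*Proof.* By H1, $z\in\Omega\cap P_k$. Since $h(z)=0$ and $0\le(g(z)+\mu^k/\rho_k)_+\le\mu^k/\rho_k$, we have

$$
L_k(x)\le L_k(z)+\varepsilon\le f(z)+\frac{\|y^k\|^2}{2\rho_k}+\varepsilon .
$$

By the definition of $\Gamma_k(x)$, this is (4). $\square$

Next we estimate the monitored quantities in terms of $R_k(x)$. Fix $M>0$ such that $M\ge m+2p$ and $M\ge\|y\|_1$ for all $y\in Y$.

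**Lemma 2.2.** *For every $k$ and every $x$,*

$$
I(x)\le W_k(x)\le MR_k(x)\qquad\text{and}\qquad\Gamma_k(x)\le MR_k(x)-\frac{\rho_k}{2}R_k(x)^2. \tag{5}
$$

*Proof.* From $g(x)\le-V_k(x)$ we get $\|g(x)_+\|\le\|V_k(x)\|_1$. Therefore

$$
I(x)\le W_k(x)\le\|h(x)\|_1+2\|V_k(x)\|_1\le(m+2p)R_k(x).
$$

Now put $r=(h(x),-V_k(x))$, so that $\|r\|_\infty=R_k(x)$. Since $(g(x)+\mu^k/\rho_k)_+=-V_k(x)+\mu^k/\rho_k$, formula (2) reads $L_k(x)=f(x)+\frac{\rho_k}{2}\|r+y^k/\rho_k\|^2$. Expanding the square gives

$$
\Gamma_k(x)=-(y^k)^Tr-\frac{\rho_k}{2}\|r\|^2\le M\|r\|_\infty-\frac{\rho_k}{2}\|r\|_\infty^2. \qquad\square
$$

We can now prove finite termination. If $\varepsilon_k\to0$, condition (6) below holds with $c=0$ and $\eta=\varepsilon_{\rm opt}/2$. The theorem therefore contains Theorem 2.6 of [5].

**Theorem 2.1.** *Let H1 and H2 hold. Suppose that there are $c\ge0$, $\eta\in[0,\varepsilon_{\rm opt})$, and $k_0\ge1$ such that the tolerances in Algorithm 2.1 satisfy*

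$$
\varepsilon_k\le\eta+cW_k\quad\text{whenever } k\ge k_0. \tag{6}
$$

*Then the algorithm stops after finitely many iterations, and its diagnostic is correct in the following sense.*

1. *If it reports **Infeasibility**, problem (1) has no feasible point.*
2. *If it reports **Solution found**, the returned point $x\in\Omega$ satisfies $\|h(x)\|+\|g(x)_+\|\le\varepsilon_{\rm feas}$, and $f(x)\le f(z)+\varepsilon_{\rm opt}$ for every feasible $z$.*

*Proof.* *Correctness.* The bound on $I(x)$ is part of (3). For the remaining assertions we may suppose that a feasible point exists. By compactness and continuity there is then a global minimizer $z$, which lies in $\Omega\cap P_k$ by H1. So Step 1 does not report infeasibility. Neither does Step 2, because (4) gives $\Gamma_k+\varepsilon_k\ge f(x^k)-f(z)\ge-c_k$. Finally, if $x$ is an $\varepsilon$-minimizer of $L_k$ and $(x,\varepsilon)$ passes (3), then (4) gives $f(x)\le f(z)+\varepsilon_{\rm opt}$.

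*Termination.* Put $B=(1+c)M$ and $\delta=\min\{\varepsilon_{\rm feas},\varepsilon_{\rm opt}-\eta\}/B>0$. Consider an iteration $k\ge k_0$ that reaches Step 4. By (5) and (6), and because Step 2 did not stop the algorithm,

$$
I(x^k)\le BR_k\qquad\text{and}\qquad -C\le\Gamma_k+\varepsilon_k\le\eta+BR_k-\frac{\rho_k}{2}R_k^2. \tag{7}
$$

If $R_k\le\delta$, then (7) shows that Step 3 would have stopped the algorithm. Hence $R_k>\delta$. Solving (7) for $\rho_k$, we obtain

$$
R_k>\delta\qquad\text{and}\qquad\rho_k\le\frac{2B}{R_k}+\frac{2(C+\eta)}{R_k^2}\le\bar\rho:=\frac{2B}{\delta}+\frac{2(C+\eta)}{\delta^2}. \tag{8}
$$

In an infinite execution, (8) would hold for all $k\ge k_0$. The penalty parameter could then be multiplied by $\gamma$ only finitely often, so Step 4 would give $R_k\le\tau R_{k-1}$ for all large $k$. Thus $R_k\to0$, contradicting $R_k>\delta$. $\square$

**Remarks.** **(a)** The experiments in [5, Section 5.1] impose $\varepsilon_k\le\max\{10^{-k},\varepsilon_{\rm opt}/2\}$. This rule does not force $\varepsilon_k\to0$, but it does imply (6). **(b)** Assumption H2 is unnecessary for feasible problems, since (4) then gives the lower bound in (7) with $C=\max_\Omega f-\min_\Omega f$.

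## 3 Adaptive precision version of the algorithm

The second method of [5] accepts an inner iterate as soon as its certified precision is at most a fixed multiple of $W_k$ at that point. The subproblem solver is assumed to behave as in [5, Section 3].

**Assumption H3.** If $\Omega\cap P_k$ is empty, the solver detects this in finite time. Otherwise it generates, each in finite time, pairs $(x^{k,\ell},\varepsilon_{k,\ell})$, $\ell=0,1,2,\dots$, such that $x^{k,\ell}$ is an $\varepsilon_{k,\ell}$-minimizer of $L_k$ and $\lim_{\ell\to\infty}\varepsilon_{k,\ell}=0$.

Here $\varepsilon_{k,\ell}$ denotes the best precision certified for $x^{k,\ell}$. The next method is Algorithm 3.2 of [5], with the acceptance test written as in formula (66) of that paper.

**Algorithm 3.1**

Fix $c>0$ and run Algorithm 2.1 with the following first step.

**Step 1.** *Subproblem.* If $\Omega\cap P_k$ is empty, stop with **Infeasibility**. Otherwise, perform Steps 1.1 and 1.2 for $\ell=0,1,2,\dots$

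**Step 1.1.** If $\varepsilon_{k,\ell}\le cW_k(x^{k,\ell})$, put $(x^k,\varepsilon_k)=(x^{k,\ell},\varepsilon_{k,\ell})$ and proceed to Step 2.

**Step 1.2.** If $(x^{k,\ell},\varepsilon_{k,\ell})$ passes (3), return $x^{k,\ell}$ with **Solution found**.

The only new point is that the inner loop is finite, and Lemma 2.2 settles it. The resulting statement is Theorem 3.10 of [5].

**Theorem 3.1.** *Under H1, H2, and H3, Algorithm 3.1 stops after finitely many inner and outer iterations, and assertions 1 and 2 of Theorem 2.1 hold.*

*Proof.* The correctness part of the proof of Theorem 2.1 covers every $\varepsilon$-minimizer that passes (3), so it applies unchanged.

Suppose that $x=x^{k,\ell}$ is not accepted at Step 1.1. Since $R_k(x)\le W_k(x)$ by definition, we have $R_k(x)<\varepsilon_{k,\ell}/c$. Then (5) gives

$$
I(x)\le\frac Mc\,\varepsilon_{k,\ell}\qquad\text{and}\qquad\Gamma_k(x)+\varepsilon_{k,\ell}\le\Big(1+\frac Mc\Big)\varepsilon_{k,\ell}.
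$$

As $\varepsilon_{k,\ell}\to0$, such a point is returned at Step 1.2 once $\ell$ is large enough. Hence every inner loop is finite.

An infinite execution would therefore be an infinite execution of Algorithm 2.1 with $\varepsilon_k\le cW_k$ for all $k$. This is excluded by Theorem 2.1 with $\eta=0$ and $k_0=1$. $\square$

## 4 Counting the outer iterations

The bounds (8) are explicit, so the counting argument of [4] can be applied to them. Let $B$, $\delta$, and $\bar\rho$ be as in the proof of Theorem 2.1, and put $\bar R=\max\{1,2(B+C+\eta)/\rho_1\}$.

**Theorem 4.1.** *Under the hypotheses of Theorem 2.1, Algorithm 2.1 performs at most*

$$
k_0+\left[1+\Big(\log_\gamma\frac{\bar\rho}{\rho_1}\Big)_+\right]\left[2+\Big(\log_{1/\tau}\frac{\bar R}{\delta}\Big)_+\right] \tag{9}
$$

*outer iterations. Under H1–H3, the same bound holds for Algorithm 3.1 with $\eta=0$ and $k_0=1$.*

*Proof.* Consider the iterations $k\ge k_0$ that reach Step 4. By (7), they satisfy $\frac{\rho_1}{2}R_k^2\le BR_k+C+\eta$, whence $R_k\le\bar R$. By (8), the first bracket in (9) bounds the number of values that $\rho_k$ takes on these iterations.

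Let $a,\dots,b$, with $b>a$, be those of them that share one value of $\rho_k$. Step 4 gives $R_k\le\tau R_{k-1}$ for $a<k<b$, so $\delta<R_{b-1}\le\tau^{b-a-1}\bar R$. Thus $b-a+1$ is at most the second bracket, as it also is when $b=a$. Adding the first $k_0-1$ iterations and the final one gives (9). $\square$

In particular, for a fixed problem and fixed parameters, including $C$, Algorithm 3.1 needs $O(\log^2(1/\varepsilon))$ outer iterations as $\varepsilon=\min\{\varepsilon_{\rm feas},\varepsilon_{\rm opt}\}\to0$. This is the order obtained in [4] for local stopping criteria. The bound does not include the cost of solving the subproblems globally.

## 5 Conclusions and future research

The finite termination theorems of [5] rest on two independent facts. Weak duality makes the diagnostics correct, and the estimates (5), combined with the penalty update, guarantee that a diagnostic is reached. Given the subproblem solver and Assumption H2, continuity and compactness enter the proof only through the existence of a global minimizer of a feasible problem.

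The results of [5] on limit points of infinite sequences are of separate interest, and we have neither used nor reproved them. A natural question is which of the other augmented Lagrangian functions considered in [7] admit an estimate like (5), and hence an equally short analysis.
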